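# Machine learning with kernels: an elementary proof of the sample error theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boudabsa and Filipović proved a law of large numbers, a central limit theorem and a finite sample guarantee for a kernel estimator of the cash flow of a portfolio. We give a short, self-contained proof of all three. It uses no law of large numbers for operators, and it quotes no infinite-dimensional limit theorem and no concentration inequality. The covariance operator and the constants are unchanged, and the assumptions are weaker. In particular, the central limit theorem is obtained under a single moment condition, which is also necessary.

## 1 Introduction

To measure or hedge the risk of a portfolio, one has to know its value at future dates. Let $f(X)$ be the discounted cumulative cash flow, written as a function of a stochastic driver $X$ with risk-neutral distribution $\mathbb Q$. The value process is then $V_t=\mathbb E_{\mathbb Q}[f(X)\mid\mathcal F_t]$, $t=0,\dots,T$, and it is rarely known explicitly.

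Boudabsa and Filipović [BF22] replace $f$ by a regularized projection $f_\lambda$ on a reproducing kernel Hilbert space (RKHS) $\mathcal H$. From a simulated sample $\boldsymbol X$ they construct an estimator $f_{\boldsymbol X}$ of $f_\lambda$. For suitable kernels its conditional expectations $V_{\boldsymbol X,t}$ are explicit, and Doob's inequality gives
$$
\tfrac12\big\|\max_t|V_t-V_{\boldsymbol X,t}|\big\|_{2,\mathbb Q}\le\|f-f_\lambda\|_{2,\mathbb Q}+\|f_{\boldsymbol X}-f_\lambda\|_{2,\mathbb Q}.
$$
Their two main results concern the sample error $f_{\boldsymbol X}-f_\lambda$. Theorem 3.1 of [BF22] is a law of large numbers and a central limit theorem in $\mathcal H$, and Theorem 3.4 is a finite sample guarantee. We reprove both.

The sample error is a random resolvent applied to an average of i.i.d. vectors. The proof in [BF22] shows that this resolvent converges in operator norm, by a separate analysis in the space of Hilbert–Schmidt operators. Our main point is that this analysis can be dropped. The resolvents are uniformly bounded, and the normalized average stays close to a fixed finite-dimensional subspace. So the resolvent only has to converge on one fixed vector at a time, and the estimate that proves consistency already gives this. The same truncation reduces the central limit theorem to the one in $\mathbb R^m$. The finite sample guarantee follows from the convexity of $u\mapsto\cosh\sqrt u$.

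Several ingredients are known. The representation of the sample error is the one in [BF22], and it appears earlier in Smale and Zhou [SZ07]. Finite-dimensional approximation is the classical route to limit theorems in Hilbert spaces, see [Mou53] and [vdVW96, Section 1.8]. Bounding a convex function by its chord is Hoeffding's method [Hoe63], and the use of $\cosh$ for vector sums is taken from Pinelis [Pin94]. Juškevičius and Šileikis [JŠ26, Lemma 6] combine these two ideas for a larger class of functions. Our inequality (9) is the $\cosh$ case of their lemma, proved here without their reduction to the plane and without differentiation.

Other central limit theorems for a fixed $\lambda$ include that of Hable [Hab12], who applies the functional delta method to smooth kernels on compact domains. Vayness and Sangnier [VS26] use finite-dimensional approximation, for bounded continuous kernels and under fourth moment conditions. Both papers allow more general loss functions than we do. Düker and Zoubouloglou [DZ25, Section 4.2] treat bounded kernels by Wiener chaos expansions. Singh and Vijaykumar [SV23] study the different regime $\lambda\to0$.

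We write $\|\cdot\|_{p,\mathbb Q}$ for the norm of $L^p_{\mathbb Q}$. Norms and inner products without a subscript are those of $\mathcal H$, and operators carry the operator norm.

Section 2 defines $f_\lambda$. Section 3 defines the estimator, states the theorems and compares the proofs. Section 4 concludes. Appendix A lists the textbook facts we use, and Appendix B contains the proofs.

## 2 Approximation

The setting is that of [BF22]. Let $(E,\mathcal E,\mathbb Q)$ be a probability space and $f:E\to\mathbb R$ a measurable function with $\|f\|_{2,\mathbb Q}<\infty$. Let $k$ be a measurable kernel on $E$ with separable RKHS $\mathcal H$. Put $k_x=k(\cdot,x)$ and $\kappa(x)=\|k_x\|$, and assume that $\|\kappa\|_{2,\mathbb Q}<\infty$.

Every $h\in\mathcal H$ is measurable, and $h(x)=\langle h,k_x\rangle$ gives $|h|\le\|h\|\kappa$. Hence the embedding $J:\mathcal H\to L^2_{\mathbb Q}$ is bounded, with adjoint
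$$
J^*g=\int_E g(x)\,k_x\,\mathbb Q(dx).
$$
Fix $\lambda>0$. The approximation of $f$ is
$$
f_\lambda=RJ^*f,\qquad\text{where } R=(J^*J+\lambda)^{-1}.
$$
It minimizes $\|f-h\|_{2,\mathbb Q}^2+\lambda\|h\|^2$ over $h\in\mathcal H$. In terms of the residual $r=f-f_\lambda$, its definition reads
$$
J^*r=\lambda f_\lambda. \tag{1}
$$

## 3 Sample estimation

Let $\widetilde{\mathbb Q}\sim\mathbb Q$ be a sampling measure with density $w=d\widetilde{\mathbb Q}/d\mathbb Q:E\to(0,\infty)$. Let $X^{(1)},X^{(2)},\dots$ be i.i.d. with distribution $\widetilde{\mathbb Q}$, and put $\boldsymbol X=(X^{(1)},\dots,X^{(n)})$. We denote the sampling probability by $\boldsymbol Q$ and its expectation by $\mathbb E$. For a function $g:E\to\mathbb R$, define the elements of $\mathcal H$
$$
Y_i(g)=\frac{g(X^{(i)})}{w(X^{(i)})}\,k_{X^{(i)}},\qquad L_ng=\frac1n\sum_{i=1}^nY_i(g).
$$
On $\mathcal H$, the operator $L_n$ is bounded, self-adjoint and nonnegative, as is $J^*J$. So $R_n=(L_n+\lambda)^{-1}$ exists on $\mathcal H$, and
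$$
\|R_n\|\le1/\lambda,\qquad\|R\|\le1/\lambda. \tag{2}
$$
The sample estimator is
$$
f_{\boldsymbol X}=R_nL_nf. \tag{3}
$$

This is the estimator of [BF22]. There it is defined as $\sqrt w\,\widetilde f_{\boldsymbol X}$, where $\widetilde f=f/\sqrt w$, $\widetilde k(x,y)=k(x,y)/\sqrt{w(x)w(y)}$, and $\widetilde f_{\boldsymbol X}$ solves the normal equation
$$
\lambda\widetilde f_{\boldsymbol X}=\frac1n\sum_{i=1}^n(\widetilde f-\widetilde f_{\boldsymbol X})(X^{(i)})\,\widetilde k(\cdot,X^{(i)}).
$$
Multiplying by $\sqrt w$ gives $\lambda f_{\boldsymbol X}=L_n(f-f_{\boldsymbol X})\in\mathcal H$, which is (3).

Our further assumptions involve only the function
$$
\rho=|f-f_\lambda|\,\kappa/w .
$$
We begin with the limit theorems, writing $\mathbb V_{\widetilde{\mathbb Q}}$ for the variance under $\widetilde{\mathbb Q}$.

**Theorem 3.1.**

1. *As $n\to\infty$, $f_{\boldsymbol X}\to f_\lambda$ almost surely in $\mathcal H$.*
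2. *If $\|\rho\|_{2,\widetilde{\mathbb Q}}<\infty$, then $\sqrt n(f_{\boldsymbol X}-f_\lambda)$ converges in distribution in $\mathcal H$ to $\mathcal N(0,\Sigma)$. The operator $\Sigma$ is nonnegative, self-adjoint and trace-class, and*
$$
\langle\Sigma h,h\rangle=\mathbb V_{\widetilde{\mathbb Q}}\big[(1/w)(f-f_\lambda)(J^*J+\lambda)^{-1}h\big],\qquad h\in\mathcal H.
$$

Since $J$ is bounded, both statements pass to $L^2_{\mathbb Q}$, with covariance operator $J\Sigma J^*$. Next comes the finite sample guarantee.

**Theorem 3.2.** *Assume that $0<\|\rho\|_{\infty,\mathbb Q}<\infty$. For all $n\ge1$ and $\eta\in(0,1]$,*
$$
\boldsymbol Q\left[\|f_{\boldsymbol X}-f_\lambda\|<\frac{2\sqrt{2\log(2/\eta)}\,\|\rho\|_{\infty,\mathbb Q}}{\lambda\sqrt n}\right]\ge1-\eta. \tag{4}
$$

If $\|\rho\|_{\infty,\mathbb Q}=0$, then $f_{\boldsymbol X}=f_\lambda$ almost surely, by (5) below. In that trivial case the strict inequality has to be read as a weak one, here as in [BF22].

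**Remark 3.3.** These statements contain Theorems 3.1 and 3.4 of [BF22]. With $\widetilde\kappa=\kappa/\sqrt w$ we have
$$
\rho\le|\widetilde f|\,\widetilde\kappa+\|f_\lambda\|\,\widetilde\kappa^2.
$$
The standing assumption of [BF22] is that $\widetilde f$ and $\widetilde\kappa$ are essentially bounded, and then so is $\rho$. Remark 3.3 of [BF22] relaxes this, for the limit theorems, to $\|\widetilde f\widetilde\kappa\|_{2,\widetilde{\mathbb Q}}<\infty$ and $\|\widetilde\kappa\|_{4,\widetilde{\mathbb Q}}<\infty$. These conditions imply $\|\rho\|_{2,\widetilde{\mathbb Q}}<\infty$.

**Remark 3.4.** Our assumptions are strictly weaker. Take $E=\mathbb R$, $w=1$ and $k(x,y)=xy$, and let $\mathbb Q$ have second moment one and infinite fourth moment. Let $f(x)=x+g(x)$, where $g$ is bounded with compact support and $\int xg(x)\,\mathbb Q(dx)=\lambda$. Then $f_\lambda(x)=x$ and $\rho(x)=|xg(x)|$ is bounded, although $\|\kappa\|_{4,\mathbb Q}=\infty$.

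The following converse shows that the simpler proof loses no generality. It is not used in proving the theorems.

**Proposition 3.5.** *If $\sqrt n\,\|f_{\boldsymbol X}-f_\lambda\|$ is bounded in probability, then $\|\rho\|_{2,\widetilde{\mathbb Q}}<\infty$.*

Our proof and that of [BF22] both start from the identity (5). From there they differ as follows.

| Step | Proof in [BF22] | Present proof |
|---|---|---|
| Consistency | Law of large numbers in $\mathcal H$, quoted from [HJP76] | Scalar law of large numbers |
| Random resolvent | Moment computation for random Hilbert–Schmidt operators, a second law of large numbers in that space, convergence in operator norm | The single line (7), which reuses the consistency estimate |
| Gaussian limit | Central limit theorem in $\mathcal H$, quoted from [HJP76], and Slutsky's lemma for operators | Central limit theorem in $\mathbb R^m$ |
| Tail bound | Martingale inequality in 2-smooth Banach spaces, quoted from [Pin94] | The chord inequality (9) |

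There are two other ways to modify the original argument. The fourth moment condition can be removed by quoting Mourier's law of large numbers [Mou53] for the operators, but this keeps the operator step. The tail bound can be derived, with a somewhat smaller constant, from McDiarmid's inequality [McD89], but this replaces one quoted martingale inequality by another.

## 4 Conclusion

For a fixed $\lambda>0$, the sample error theorems of [BF22] follow from the bound (2), a truncation to finitely many coordinates, and one convexity inequality. Convergence of the empirical operator in norm is not needed. The estimator is consistent for every equivalent sampling measure, and it is asymptotically normal at rate $\sqrt n$ exactly when $\rho\in L^2_{\widetilde{\mathbb Q}}$.

## A Some facts about Hilbert spaces

### A.1 Basics

Fix an orthonormal basis $e_1,e_2,\dots$ of $\mathcal H$, and let $P_m$ be the orthogonal projection on the span of $e_1,\dots,e_m$. Then $\|(1-P_m)h\|\le\|h\|$ and $(1-P_m)h\to0$ for every $h$. If $\mathcal H$ is finite-dimensional, read "$m\to\infty$" as $m=\dim\mathcal H$.

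### A.2 Random variables in Hilbert spaces

A map into $\mathcal H$ is measurable if its coordinates are. Thus $x\mapsto k_x$ is measurable, since its coordinates are $e_j(x)$. Moreover, $R_nh$ is a continuous function of $h$ and the vectors $k_{X^{(i)}}/\sqrt{w(X^{(i)})}$. Hence all quantities below are measurable.

A random vector $Y$ with $\mathbb E\|Y\|<\infty$ has a mean, and $\|\mathbb EY\|\le\mathbb E\|Y\|$. A centered random vector $Z$ with $\mathbb E\|Z\|^2<\infty$ has a covariance operator $C$, given by $\langle Ch,h\rangle=\mathbb E\langle Z,h\rangle^2$. It is nonnegative and self-adjoint with trace $\mathbb E\|Z\|^2$. For every such $C$ there is a centered Gaussian vector $G\sim\mathcal N(0,C)$ with this covariance operator, and $AG\sim\mathcal N(0,ACA^*)$ for bounded $A$. See [DPZ14, Section 2.3].

Random vectors $Z_n$ converge in distribution to $Z$ if and only if $\mathbb EF(Z_n)\to\mathbb EF(Z)$ for every bounded 1-Lipschitz function $F:\mathcal H\to\mathbb R$, see [Dud02, Theorem 11.3.3].

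We take two limit theorems for granted: the strong law for integrable i.i.d. real random variables, and the central limit theorem for square-integrable i.i.d. vectors in $\mathbb R^m$.

## B Proofs

### B.1 The sample error

If $\|g\|_{2,\mathbb Q}<\infty$, then the $Y_i(g)$ are i.i.d. with
$$
\mathbb E\|Y_1(g)\|=\int_E|g|\kappa\,d\mathbb Q<\infty,\qquad\mathbb EY_1(g)=J^*g.
$$
In particular, the vectors $\xi_i=Y_i(r)-J^*r$ are i.i.d. and centered, and $\|Y_i(r)\|=\rho(X^{(i)})$. Put $S_n=\xi_1+\dots+\xi_n$. By (3) and (1),
$$
(L_n+\lambda)(f_{\boldsymbol X}-f_\lambda)=L_nr-\lambda f_\lambda=L_nr-J^*r,
$$
that is,
$$
f_{\boldsymbol X}-f_\lambda=R_n(L_nr-J^*r)=\tfrac1nR_nS_n. \tag{5}
$$

### B.2 Proof of Theorem 3.1

*Part 1.* Fix $g$ with $\|g\|_{2,\mathbb Q}<\infty$. Apply the scalar strong law to the first $m$ coordinates of $Y_i(g)$ and to $\|(1-P_m)Y_i(g)\|$. With the triangle inequality this gives, almost surely,
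$$
\limsup_{n\to\infty}\|L_ng-J^*g\|\le2\,\mathbb E\|(1-P_m)Y_1(g)\|.
$$
The right side tends to zero as $m\to\infty$, by dominated convergence. Hence
$$
L_ng\to J^*g\quad\text{almost surely.} \tag{6}
$$
Taking $g=r$ and using (5) and (2) proves part 1.

*Part 2.* Fix $h\in\mathcal H$ and now take $g=Rh$, so that $h=J^*g+\lambda g$. Then $(L_n+\lambda)g-h=L_ng-J^*g$. Applying $R_n$ and using (2) and (6), we get
$$
Rh-R_nh=R_n(L_ng-J^*g)\to0\quad\text{almost surely.} \tag{7}
$$
The left side has norm at most $2\|h\|/\lambda$, so it also tends to zero in mean square.

By assumption $\mathbb E\|\xi_1\|^2<\infty$. Let $C$ be the covariance operator of $\xi_1$, let $G\sim\mathcal N(0,C)$, and put $Z_n=S_n/\sqrt n$. By (5), $\sqrt n(f_{\boldsymbol X}-f_\lambda)=R_nZ_n$. Each $Z_n$ is centered with covariance operator $C$, so
$$
\mathbb E\|(1-P_m)Z_n\|^2=\mathbb E\|(1-P_m)G\|^2=\sum_{j>m}\langle Ce_j,e_j\rangle=:\delta_m^2, \tag{8}
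$$
and $\delta_m\to0$. For fixed $m$, write
$$
R_nP_mZ_n=RP_mZ_n+\sum_{j=1}^m\langle Z_n,e_j\rangle\,(R_n-R)e_j.
$$
The first term converges in distribution to $RP_mG$, by the central limit theorem in $\mathbb R^m$. By the Cauchy–Schwarz inequality, the $j$th summand has expected norm at most
$$
\langle Ce_j,e_j\rangle^{1/2}\big(\mathbb E\|(R_n-R)e_j\|^2\big)^{1/2},
$$
which tends to zero by (7).

Thus $\mathbb EF(R_nP_mZ_n)\to\mathbb EF(RP_mG)$ for every bounded 1-Lipschitz function $F$. By (2) and (8), deleting $P_m$ changes either expectation by at most $\delta_m/\lambda$. Therefore
$$
\limsup_{n\to\infty}\big|\mathbb EF(R_nZ_n)-\mathbb EF(RG)\big|\le2\delta_m/\lambda.
$$
Letting $m\to\infty$ shows that $R_nZ_n$ converges in distribution to $RG\sim\mathcal N(0,\Sigma)$, where $\Sigma=RCR$. Like $C$, this operator is nonnegative, self-adjoint and trace-class. Finally, $\langle\Sigma h,h\rangle$ is the variance of
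$$
\langle Y_1(r),Rh\rangle=\frac{r(X^{(1)})\,(Rh)(X^{(1)})}{w(X^{(1)})},
$$
which is the stated formula. $\square$

### B.3 Proof of Theorem 3.2

Put $c=2\|\rho\|_{\infty,\mathbb Q}$. Almost surely, both $Y_i(r)$ and its mean have norm at most $c/2$, so $\|\xi_i\|\le c$.

Fix $s>0$ and $h\in\mathcal H$, and put $a=\|h\|$. Then
$$
\|h+\xi_i\|^2\le U:=a^2+c^2+2\langle h,\xi_i\rangle.
$$
The variable $U$ lies in the interval $[(a-c)^2,(a+c)^2]$, and its mean is the midpoint. The function $u\mapsto\cosh(s\sqrt u)$ is a power series in $u$ with nonnegative coefficients, so it is increasing and convex on $[0,\infty)$. Bounding it by its chord over this interval gives
$$
\mathbb E\cosh(s\|h+\xi_i\|)\le\frac{\cosh(s(a-c))+\cosh(s(a+c))}2=\cosh(s\|h\|)\cosh(sc). \tag{9}
$$
Since $\xi_i$ is independent of $S_{i-1}$, we may apply (9) conditionally with $h=S_{i-1}$, where $S_0=0$. By induction,
$$
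\mathbb E\cosh(s\|S_n\|)\le\cosh(sc)^n\le e^{ns^2c^2/2}.
$$
For $\tau>0$, Markov's inequality with $s=\tau/(nc^2)$ now yields
$$
\boldsymbol Q[\|S_n\|\ge\tau]\le2e^{-s\tau+ns^2c^2/2}=2e^{-\tau^2/(2nc^2)}.
$$
The right side equals $\eta$ for $\tau=c\sqrt{2n\log(2/\eta)}$. By (5) and (2), $\|f_{\boldsymbol X}-f_\lambda\|\le\|S_n\|/(\lambda n)$, and (4) follows. $\square$

### B.4 Proof of Proposition 3.5

On $\mathcal H$ we have $\|L_n\|\le\frac1n\sum_{i=1}^n(\kappa^2/w)(X^{(i)})$, and the right side has mean $\|\kappa\|_{2,\mathbb Q}^2$. Hence
$$
S_n/\sqrt n=(L_n+\lambda)\sqrt n\,(f_{\boldsymbol X}-f_\lambda)
$$
is bounded in probability. The rest is a classical symmetrization argument, compare [LT91, Chapter 10].

Let $(\xi_i')$ be an independent copy of $(\xi_i)$ and put $\zeta_i=\xi_i-\xi_i'$. Let $(\varepsilon_i)$ be i.i.d. fair signs, independent of everything else. The $\zeta_i$ are symmetric, so $W_n=n^{-1/2}\sum_{i\le n}\varepsilon_i\zeta_i$ has the same law as $n^{-1/2}\sum_{i\le n}\zeta_i$ and is bounded in probability.

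Conditionally on $(\zeta_i)$, the variable $\|W_n\|^2$ has mean $v_n=\frac1n\sum_{i\le n}\|\zeta_i\|^2$ and second moment
$$
v_n^2+\frac4{n^2}\sum_{i<j\le n}\langle\zeta_i,\zeta_j\rangle^2\le3v_n^2.
$$
The Paley–Zygmund inequality says that a variable $N\ge0$ satisfies $N\ge\mathbb EN/2$ with probability at least $(\mathbb EN)^2/(4\mathbb EN^2)$. So $\|W_n\|^2\ge v_n/2$ with conditional probability at least $1/12$.

If $\mathbb E\|\zeta_1\|^2$ were infinite, then $v_n\to\infty$ almost surely, and $W_n$ would not be bounded in probability. Hence it is finite. As $\xi_1'$ is centered, Jensen's inequality gives $\mathbb E\|\xi_1\|^2\le\mathbb E\|\zeta_1\|^2<\infty$. Therefore $\rho(X^{(1)})=\|\xi_1+J^*r\|$ is square-integrable. $\square$
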